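\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\mo}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\ptr}[1]{\langle #1\rangle}
\newcommand{\pr}[1]{\mathtt{#1}}
\newcommand{\K}{\overline{\mathtt{K}}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\BC}{\textup{\textsc{BigClique}}}

\title{The Power of Equality in Higher-Order Datalog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is folklore that equality between individuals, whether written explicitly or by repeating
a variable in the head of a clause, can be removed from every Datalog program that defines a
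Boolean query. We ask whether the same holds for Higher-Order Datalog. For Boolean queries on
finite unordered databases, and programs without negation or individual constants, we prove
that equality can be removed from $k$-order Datalog if and only if $k\neq 2$. For $k\geq 3$
the removal takes polynomial time, although equality itself is not definable at any order.
For $k=2$ it is undecidable whether a given program has an equality-free equivalent of the
same order, and when it has one, no computable function bounds the increase in size.
\end{abstract}

\noindent\textbf{Keywords:} Datalog, Higher-Order Logic Programming, Equality, Expressive Power.

\section{Introduction}

Logic programs usually compare objects without saying so: a clause such as $\pr{eq\ X\ X}$
tests an equality just by mentioning a variable twice in its head. Extensional higher-order
logic programming forbids this for predicate variables~\cite{Wad91,CHRW13}, but keeps it for
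individuals. In the Higher-Order Datalog of Charalambidis, Nomikos and
Rondogiannis~\cite{CNR19}, all the parameters of a clause must be distinct, and a primitive
$\approx$ on individuals is supplied to make up for this. Is the primitive needed? Equivalently,
is anything lost if repeated variables are banned from heads at \emph{all} types?

For Boolean queries in first-order Datalog nothing is lost. A call involves a bounded number of
individuals, so each predicate can be specialized to the equalities that hold among its
arguments. Partial application defeats this argument. With equality one can define a term
$\pr{insert\ S\ X}$ that denotes the set $\pr{S}\cup\{\pr{X}\}$. A recursive program can then
store any number of individuals in a single argument and compare them much later.

Earlier work on expressive power does not address the question. On ordered databases, $k$-order
Datalog captures $(k-1)$-$\mathsf{EXPTIME}$~\cite{CNR19}, but there equality can be recovered
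from the successor relation. The same applies to the recent capture theorems for recursion
schemes that generate first-order formulas~\cite{JM26}. The capture theorems
of~\cite{CKNR25,CKR26} hold on unordered databases, but for languages with both negation and
equality.

In this paper we answer the question at every order. Throughout, programs have no negation and
no individual constants, and two programs are equivalent if they accept the same finite
databases. Our results are the following:
\begin{itemize}
\item Every $k$-order program can be translated in polynomial time into an equivalent
equality-free program of order $\max(k,3)$. The translation cannot replace $\approx$ by a
definition, because none exists. Instead, it uses a recursive call to the query itself as a test
that two individuals are \emph{different}.

\item There is a second-order program that is equivalent to no equality-free second-order
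program. Its query is a clique problem in $\mathsf{NP}$. It is undecidable whether a given
second-order program has an equality-free second-order equivalent, and the size of the smallest
one, when it exists, has no computable bound.
\end{itemize}
Thus equality is redundant at every order except the second.

The closest earlier result that we know is the theorem of Feder and Vardi~\cite{FV03} that
inequalities and negated input atoms can be removed from a Datalog program whose query is closed
under homomorphisms. Our proofs borrow several ideas. Closure under homomorphisms is used
in~\cite{RT15,BCKRT21}, as it is here, to make computations on imperfect copies of a database
harmless. Using the goal in place of falsity recalls Friedman's translation~\cite{Fri78}, and
pairs of counters with a constant sum are a standard device for Petri nets~\cite{Lip76}. The
second-order lower bound is similar in spirit to the theorem that pushdown register automata
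need only boundedly many names~\cite{MRT17}.

Section~\ref{sec:language} recalls the language and Section~\ref{sec:queries} states the
theorems. Section~\ref{sec:main} contains the constructions, and Section~\ref{sec:future} lists
open problems. Appendix~\ref{app:first} proves the folklore first-order case.
Appendix~\ref{app:clique} proves the lemma on which the second-order lower bound rests.

\section{Higher-Order Datalog}\label{sec:language}

\subsection{The Syntax of Higher-Order Datalog}

We follow~\cite{CNR19}, omitting individual constants (see Remark~\ref{rem:constants}). The base
types are $o$ for truth values and $\iota$ for individuals. \emph{Predicate types} $\pi$ and
\emph{argument types} $\rho$ are given by
\[
\pi ::= o \mid \rho\to\pi, \qquad\qquad \rho ::= \iota \mid \rho\to\pi .
\]
The base types have \emph{order} $0$. For $n\geq1$, the type $\rho_1\to\cdots\to\rho_n\to o$
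has \emph{arity} $n$ and order $1+\max_i \mathit{order}(\rho_i)$. We write it as $\iota^n\to o$
when every $\rho_i$ is $\iota$. \emph{Terms} are built from typed variables and predicate
constants by application. An \emph{atom} is a term of type $o$, or an expression
$\pr{X}\approx\pr{Y}$ where $\pr{X}$ and $\pr{Y}$ are individual variables.

\begin{definition}
A \emph{clause} has the form $\pr{p}\ \pr{V}_1\cdots\pr{V}_n\leftarrow \pr{E}_1,\ldots,\pr{E}_l$.
The head has type $o$, $\pr{p}$ is a predicate constant, the \emph{parameters} $\pr{V}_i$ are
distinct variables, and the $\pr{E}_i$ are atoms. Every other variable of the clause has type
$\iota$ and is called \emph{local}. A \emph{program} is a finite set of clauses. It is
\emph{$k$-order} if its predicate constants have order at most $k$ and its variables have order
at most $k-1$. It is \emph{equality-free} if it does not contain $\approx$.
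\end{definition}

An equality-free program may still repeat variables in the bodies of its clauses. The
\emph{size} of a program is its number of symbols, including those in its types.

For readability we also use $\lambda$, $\wedge$, $\vee$, $\top$ and $\bot$ in bodies, with their
usual meaning. These are removed by lambda lifting~\cite{Joh85}. An abstraction
$\lambda\overline{\pr{V}}.\,\varphi$, where $\varphi$ has type $o$ and the free variables of the
abstraction are $\overline{\pr{W}}$, becomes the partial application
$\pr{q}\ \overline{\pr{W}}$ of a new predicate with the clause
$\pr{q}\ \overline{\pr{W}}\ \overline{\pr{V}}\leftarrow\varphi$. Likewise, a disjunction becomes a
call to a new predicate with two clauses, $\top$ a call to one with an empty body, and $\bot$ a
call to one with no clauses. This takes polynomial time and introduces no equalities. If all
variables have order at most $k-1$, the new predicates have order at most $k$.

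\subsection{The Semantics of Higher-Order Datalog}

A \emph{schema} is a finite set of first-order predicate constants, called \emph{input
predicates}. They do not occur in heads. The other predicates of a program are called
\emph{defined}. A \emph{structure} is a nonempty set $A$ together with a relation $\pr{r}^A$ for
each input predicate $\pr{r}$. The tuples in these relations are its \emph{facts}. A
\emph{database} is a finite structure.

Over a structure $A$, let $\mo{\iota}=A$ with the discrete order, and let
$\mo{o}=\{\mathit{false},\mathit{true}\}$ with $\mathit{false}\sqsubseteq\mathit{true}$. Let
$\mo{\rho\to\pi}$ be the set of monotone functions from $\mo{\rho}$ to $\mo{\pi}$, ordered
pointwise. We identify the elements of $\mo{\iota^n\to o}$ with relations. An
\emph{interpretation} gives each defined predicate a value of its type, and a \emph{state} does
the same for variables. Input predicates denote their relations, $\approx$ denotes identity, and
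application denotes function application.

\begin{definition}
The \emph{stages} $I_0\sqsubseteq I_1\sqsubseteq\cdots$ of a program over $A$ are the following
interpretations. In $I_0$ every defined predicate is everywhere false. The value
$I_{t+1}(\pr{p})\ d_1\cdots d_n$ is true if and only if the body of some clause for $\pr{p}$ is
true under $I_t$ in some state that gives the parameters the values $d_1,\ldots,d_n$.
\end{definition}

Over a database the stages reach the \emph{least model} after finitely many steps. We use two
standard consequences of its being a least fixpoint. First, lambda lifting does not change the
least model on the original predicates. Second, suppose the clauses for some group of predicates
mention no defined predicate outside the group. Then the remaining predicates can be computed by
iterating their own clauses, with the group held at its values in the least model.

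We also need an instance of the standard lemma on logical relations~\cite{Plo80}.

\begin{definition}
A \emph{simulation} from a structure $A$ to a structure $A'$ is a relation
$\ZZ\subseteq A\times A'$ with two properties. Every element of $A$ is related to some element
of $A'$. Moreover, if $\bar a\in\pr{r}^A$ and $\bar a$ is related componentwise to $\bar a'$,
then $\bar a'\in\pr{r}^{A'}$. A simulation that is a function is a \emph{homomorphism}.
\end{definition}

A simulation extends to all types. Truth values $v,v'$ are related if $v\sqsubseteq v'$, and two
functions are related if they map related arguments to related results.

\begin{lemma}\label{lem:logical}
Let $\ZZ$ be a simulation from $A$ to $A'$, and let $I_t$ and $I'_t$ be the stages of a program
$\PP$ over $A$ and $A'$. Suppose that $\PP$ is equality-free or that $\ZZ$ is a homomorphism. Then
for every $t$, each term or atom of $\PP$ has related values under $I_t$ and $I'_t$, in any two
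states that give its variables related values.
\end{lemma}

\begin{proof}
Suppose $I_t(\pr{p})$ and $I'_t(\pr{p})$ are related for every defined $\pr{p}$, as they are for
$t=0$. The input relations are related, so the claim for terms at stage $t$ follows by
structural induction. An atom $\pr{X}\approx\pr{Y}$ is preserved when $\ZZ$ is a function.

Now let $\bar d$ and $\bar d'$ be related, and let a clause and values of its local variables
witness $I_{t+1}(\pr{p})\ \bar d$. Choose related values in $A'$ for the local variables. By the
claim at stage $t$, they witness $I'_{t+1}(\pr{p})\ \bar d'$. So the supposition holds for $t+1$.
\end{proof}

\section{Queries, Unordered Databases, and Equality}\label{sec:queries}

Every program has a distinguished defined predicate $\pr{accept}$ of type $o$.

\begin{definition}
A program \emph{accepts} a structure if $\pr{accept}$ is true at some stage. The \emph{query}
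that it defines is the class of databases that it accepts. Two programs over the same schema are
\emph{equivalent} if they define the same query.
\end{definition}

By Lemma~\ref{lem:logical}, a program that accepts $A$ accepts every structure to which $A$ has a
homomorphism.

If the database provides a first element and a successor relation on its whole universe, then
equality can be defined by following the successor relation in two arguments at once. In general
no equality-free program, of any order, defines the identity relation. To see this, apply
Lemma~\ref{lem:logical} to databases $\{a\}$ and $\{b,c\}$ without facts, with
$\ZZ=\{(a,b),(a,c)\}$: a predicate that is true of $(a,a)$ is true of $(b,c)$. This is why we
compare programs by their Boolean queries. Equality-free programs can nevertheless define hard
queries.

\begin{example}
The following equality-free second-order program accepts a simple undirected graph exactly when
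the graph is not 3-colourable.
\[
\begin{array}{lcl}
\pr{accept} &\leftarrow& \pr{stuck\ (\lambda Y.\bot)\ (\lambda Y.\bot)\ (\lambda Y.\bot)}.\\
\pr{stuck\ R\ G\ B} &\leftarrow& \pr{(R\ X\vee stuck\ (add\ R\ X)\ G\ B)},\\
 && \pr{(G\ X\vee stuck\ R\ (add\ G\ X)\ B)},\\
 && \pr{(B\ X\vee stuck\ R\ G\ (add\ B\ X))}.\\
\pr{add\ R\ X\ Y} &\leftarrow& \pr{R\ Y\vee edge\ X\ Y}.
\end{array}
\]
The program picks a vertex and checks that each colour for it is either forbidden or leads to a
dead end. It does not store the red vertices. The argument $\pr{R}$ holds their neighbours, which
is enough for this query.
\end{example}

Our main result determines the orders at which every query can be handled without equality.

\begin{theorem}\label{thm:main}
Let $k\geq1$. If $k\neq2$, every $k$-order program is equivalent to an equality-free $k$-order
program, and for $k\geq3$ such a program can be computed in polynomial time. If $k=2$, some
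$k$-order program is equivalent to no equality-free $k$-order program.
\end{theorem}

At the second order, even the removable uses of equality cannot be recognized effectively.

\begin{theorem}\label{thm:cost}
\textup{(i)} It is undecidable whether a given second-order program is equivalent to an
equality-free second-order program.
\textup{(ii)} There is no computable function $f$ such that every second-order program of size
$s$ that has such an equivalent has one of size at most $f(s)$.
\end{theorem}

\section{Higher-Order Datalog and the Elimination of Equality}\label{sec:main}

The case $k=1$ of Theorem~\ref{thm:main} is proved in Appendix~\ref{app:first}. The other cases
follow from two lemmas.

The first concerns the schema with binary predicates $\pr{edge}$ and $\pr{step}$ and unary
predicates $\pr{source}$ and $\pr{target}$. A \emph{clique of size $m+1$} is a sequence
$x_0,\ldots,x_m$ such that $\pr{edge}$ holds of $(x_i,x_j)$ whenever $i<j$. We allow repetitions,
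but they can occur only if $\pr{edge}$ has a loop. A database belongs to the query \BC{} if, for
some $n\geq0$, it has both a walk of $n$ $\pr{step}$ facts from a source to a target and a clique
of size greater than $2^{2^n}$. This query is in $\mathsf{NP}$: a shortest walk suffices, a loop
gives cliques of all sizes, and without loops a clique is no larger than the database.

\begin{lemma}\label{lem:separation}
\BC{} is defined by a second-order program, but by no equality-free second-order program.
\end{lemma}

\begin{lemma}\label{lem:translation}
From a $k$-order program one can compute in polynomial time an equivalent equality-free program
of order $\max(k,3)$.
\end{lemma}

Subsection~\ref{sec:two} proves Lemma~\ref{lem:separation} and Theorem~\ref{thm:cost}.
Subsections~\ref{sec:quotients} and~\ref{sec:build} prove Lemma~\ref{lem:translation}.

\subsection{The Second-Order Case}\label{sec:two}

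With equality, a program can arrange the members of a clique in a chain and use them as numbers.
In the following program $\pr{F}$ and $\pr{L}$ are the first and last members chosen so far,
$\pr{S}$ is the successor relation of the chain, and $\pr{C}$ is the set of possible next members.
\[
\begin{array}{lcl}
\pr{accept} &\leftarrow& \pr{extend\ (edge\ X)\ (\lambda Y\,Y'.\bot)\ X\ X}.\\
\pr{extend\ C\ S\ F\ L} &\leftarrow& \pr{(C\ X),\ extend\ (\lambda Y.\ C\ Y\wedge edge\ X\ Y)}\\
 && \quad\pr{(\lambda Y\,Y'.\ S\ Y\ Y'\vee(Y\approx L\wedge Y'\approx X))\ F\ X}.\\
\pr{extend\ C\ S\ F\ L} &\leftarrow& \pr{enough\ S\ F}.\\[1ex]
\pr{enough\ S\ F} &\leftarrow& \pr{(target\ V),(length\ S\ F\ V\ I)},\\
 && \pr{(power\ S\ F\ I\ J),(power\ S\ F\ J\ J')}.\\[1ex]
\pr{length\ S\ F\ V\ I} &\leftarrow& \pr{(source\ V),(I\approx F)}.\\
\pr{length\ S\ F\ V\ I} &\leftarrow& \pr{(step\ V'\ V),(S\ I'\ I),(length\ S\ F\ V'\ I')}.\\
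\pr{double\ S\ F\ I\ J} &\leftarrow& \pr{(I\approx F),(J\approx F)}.\\
\pr{double\ S\ F\ I\ J} &\leftarrow& \pr{(S\ I'\ I),(double\ S\ F\ I'\ J'),(S\ J'\ J''),(S\ J''\ J)}.\\
\pr{power\ S\ F\ I\ J} &\leftarrow& \pr{(I\approx F),(S\ F\ J)}.\\
\pr{power\ S\ F\ I\ J} &\leftarrow& \pr{(S\ I'\ I),(power\ S\ F\ I'\ J'),(double\ S\ F\ J'\ J)}.
\end{array}
\]

Without equality, a second-order program cannot use a clique in this way. Let $B$ be a database
whose schema contains $\pr{edge}$ and whose universe is disjoint from $\mathbb{N}$. For
$N\leq\omega$, let $B_N$ be obtained from $B$ by adding the natural numbers below $N$, which we
call \emph{vertices}, and an $\pr{edge}$ fact for every ordered pair of distinct vertices.

\begin{lemma}\label{lem:clique}
Let $\PP$ be an equality-free second-order program. Let $w\geq1$ be an upper bound on its number
of defined predicates, on the arities of all types occurring in it (including argument types),
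and on the number of local variables in a clause. Let $B$ have $b$ elements, and put
\[
\tau \;=\; w\,(b+w)^w\,2^{\,w(b+2w)^w}.
\]
If $\PP$ accepts $B_M$ for some finite $M$, then it accepts $B_{2w\tau}$.
\end{lemma}

The proof is given in Appendix~\ref{app:clique}. Its idea is that, in the absence of equality, a
fresh vertex is always at least as good a witness as a vertex used before.

\begin{proof}[Proof of Lemma~\ref{lem:separation}]
The program above accepts if and only if there is a clique $x_0,\ldots,x_m$ such that
$\pr{enough}$ holds of $\{(x_i,x_{i+1})\mid i<m\}$ and $x_0$.

Suppose first that the $x_i$ are distinct. Then $\pr{length}$ relates $v$ to $x_i$ exactly when a
walk of length $i$ leads from a source to $v$. The predicate $\pr{double}$ consists of the pairs
$(x_i,x_{2i})$ with $2i\leq m$, and $\pr{power}$ of the pairs $(x_i,x_{2^i})$ with $2^i\leq m$.
So $\pr{enough}$ holds exactly when some walk from a source to a target has a length $n$ with
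$2^{2^n}\leq m$.

If the $x_i$ are not distinct, all these derivations still exist. In that case the database has a
loop, and hence cliques of all sizes, while $\pr{enough}$ still implies that a walk from a source
to a target exists. Thus the program defines \BC.

Now suppose that an equality-free second-order program defines \BC. Let $B$ be a path of $n$
$\pr{step}$ facts, whose first element is the only source and whose last element is the only
target, with no $\pr{edge}$ facts. Then $b=n+1$, and $B_N$ is in \BC{} if and only if
$N>2^{2^n}$. Lemma~\ref{lem:clique} gives $2w\tau>2^{2^n}$ for every $n$. This is impossible,
since $w$ is fixed and $2w\tau=2^{O(n^w)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
It is undecidable whether a deterministic two-counter machine $\mathcal M$ halts when started
with both counters at zero~\cite{Min67}. Let $h$ be the largest counter value in its run if it
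halts, and let $h=\infty$ otherwise. Introduce a predicate $\pr{conf}_q$ for each control state
$q$. The initial state $q_0$ has the clause
$\pr{conf}_{q_0}\ \pr{S\ F\ I\ J}\leftarrow\pr{(I\approx F),(J\approx F)}$. A transition from $q$
to $q'$ that increments, decrements, or tests for zero the first counter has, respectively, the
clause
\[
\begin{array}{lcl}
\pr{conf}_{q'}\ \pr{S\ F\ I\ J} &\leftarrow& (\pr{conf}_q\ \pr{S\ F\ I'\ J}),\pr{(S\ I'\ I)}.\\
\pr{conf}_{q'}\ \pr{S\ F\ I\ J} &\leftarrow& (\pr{conf}_q\ \pr{S\ F\ I'\ J}),\pr{(S\ I\ I')}.\\
\pr{conf}_{q'}\ \pr{S\ F\ I\ J} &\leftarrow& (\pr{conf}_q\ \pr{S\ F\ I\ J}),\pr{(I\approx F)}.
\end{array}
\]
The second counter is treated in the same way. Finally, let
$\pr{halts\ S\ F}\leftarrow\pr{conf}_{\mathit{halt}}\ \pr{S\ F\ I\ J}$. On a chain of $m+1$
distinct elements, $\pr{halts}$ is true if and only if $h\leq m$. Add these clauses, and the
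clause $\pr{accept}\leftarrow\pr{edge\ X\ X}$, to the program for \BC.

For (i), add the atom $\pr{halts\ S\ F}$ to the body of the clause for $\pr{enough}$. If
$\mathcal M$ does not halt, the resulting program is equivalent to the single clause
$\pr{accept}\leftarrow\pr{edge\ X\ X}$. If $\mathcal M$ halts and $B$ is the path of length $n$
used above, the program accepts $B_N$ if and only if $N>\max(h,2^{2^n})$. By
Lemma~\ref{lem:clique}, it then has no equality-free second-order equivalent.

For (ii), let $\pr{halts\ S\ F}$ be the whole body of the clause for $\pr{enough}$. The resulting
program accepts the databases that have a loop or a clique of size greater than $h$. Whatever $h$
is, at most two equality-free first-order clauses define this query. Given $f$, we could compute
from $\mathcal M$ a number $w$ that satisfies the hypothesis of Lemma~\ref{lem:clique} for some
equivalent equality-free second-order program. Take for $B$ a single element without facts. If
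$\mathcal M$ halts, the lemma gives $h<2w\tau$. Halting with counters below a known bound is
decidable, so the halting problem would be decidable.
\end{proof}

\begin{remark}\label{rem:constants}
The language of~\cite{CNR19} also has individual constants. A constant $\pr{c}$ can be replaced
by a unary input predicate that holds of $\pr{c}$ alone. For such programs,
Lemma~\ref{lem:translation} therefore removes all comparisons between two variables and leaves
only tests $\pr{X\approx c}$. These tests do not help a second-order program to define \BC,
because the constants can be included in the database $B$ of Lemma~\ref{lem:clique}.
\end{remark}

\subsection{Representing Quotients at the Third Order}\label{sec:quotients}

Fix a $k$-order program $\PP$. We construct an equality-free program that runs $\PP$ on quotients
of parts of the input, which it builds itself and on which it can test equality. The clauses
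depend only on $\PP$. We analyse them over an arbitrary database $A$.

\begin{definition}
A \emph{layout} $C$ is a sequence of pairwise disjoint \emph{blocks} $C_0,\ldots,C_m\subseteq A$,
where $m\geq0$, together with a \emph{leader} $x_i\in C_i$ for each block. The database $A/C$ has
universe $\{0,\ldots,m\}$. An input predicate holds of $(i_1,\ldots,i_n)$ in $A/C$ if it holds in
$A$ of some tuple in $C_{i_1}\times\cdots\times C_{i_n}$.
\end{definition}

If the blocks cover $A$, there is a homomorphism from $A$ to $A/C$. If the blocks are singletons,
there is a homomorphism from $A/C$ to $A$.

For $0\leq i\leq m+1$ put $U_i=A\setminus(C_0\cup\cdots\cup C_{i-1})$. Thus $U_{m+1}$ is the set
of uncovered elements, and
\[
x_j\in U_i\quad\text{if and only if}\quad j\geq i .
\]
The \emph{code} of $C$ is the tuple
$\code{C}=(x_0,\,x_m,\,U_m,\,\mathit{up},\,\mathit{down},\,\mathit{mem})$, where
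\begin{align*}
\mathit{up}\ Z\ u &= \textstyle\bigvee_{0\leq i<m}\ (u\in U_i\,\wedge\, Z\ x_{i+1}),\\
\mathit{down}\ Z\ u &= \textstyle\bigvee_{0\leq i<m}\ (u\in U_{i+1}\,\wedge\, Z\ x_i),\\
\mathit{mem}\ Z\ u &= \textstyle\bigvee_{0\leq i\leq m}\ \bigvee_{a\in C_i}\ (u\in U_i\,\wedge\, Z\ x_i\ a).
\end{align*}
These functions are monotone. The first two have type $(\iota\to o)\to\iota\to o$ and the third
has type $(\iota^2\to o)\to\iota\to o$, so every component of a code has order at most 2. We write
$\K$ for a sequence of six variables $\pr{F\ L\ G\ Up\ Down\ Mem}$ of the corresponding types.

The sets $U_i$ let us test only lower bounds on the index of a leader. To obtain upper bounds as
well, we represent the element $i$ of $A/C$ by the pair $\ptr{i}=(x_i,x_{m-i})$. The following
predicates operate on such pairs.
\[
\begin{array}{lcl}
\pr{reach\ \K\ Z\ X\ Y} &\leftarrow& \pr{Z\ X\ Y}.\\
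\pr{reach\ \K\ Z\ X\ Y} &\leftarrow& \pr{Up\ (\lambda X'.\ Down\ (\lambda Y'.\ reach\ \K\ Z\ X'\ Y')\ Y)\ X}.\\
\pr{full\ \K\ X\ Y} &\leftarrow& \pr{reach\ \K\ (\lambda X'\,Y'.\ G\ X')\ X\ Y}.\\[1ex]
\pr{some\ \K\ Z} &\leftarrow& \pr{reach\ \K\ (\lambda X\,Y.\ full\ \K\ X\ Y\wedge Z\ X\ Y)\ F\ L}.\\
\pr{same\ \K\ X\ Y\ X'\ Y'} &\leftarrow& \pr{(full\ \K\ X\ Y'),(full\ \K\ X'\ Y)}.\\
\pr{member\ \K\ X\ Y\ Z} &\leftarrow& \pr{Mem\ (\lambda X'\,W.\ full\ \K\ X'\ Y\wedge Z\ W)\ X}.
\end{array}
\]

\begin{lemma}\label{lem:pairs}
Let $C$ be a layout and let $0\leq i,j\leq m$. In the least model:
\begin{enumerate}
\item $\pr{full}\ \code{C}\ x_i\ x_j$ is true if and only if $i+j\geq m$.
\item $\pr{some}\ \code{C}\ Z$ is true if and only if $Z\ \ptr{l}$ is true for some $l\in\{0,\ldots,m\}$.
\item $\pr{same}\ \code{C}\ \ptr{i}\ \ptr{j}$ is true if and only if $i=j$.
\item $\pr{member}\ \code{C}\ \ptr{i}\ Z$ is true if and only if $Z\ a$ is true for some $a\in C_i$.
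\end{enumerate}
\end{lemma}

\begin{proof}
Say that $(x_i,x_j)$ \emph{moves} to $(x_{i'},x_{j'})$ if $1\leq i'\leq\min(i+1,m)$ and
$0\leq j'\leq j-1$. By the definitions of $\mathit{up}$ and $\mathit{down}$,
$\pr{reach}\ \code{C}\ Z\ x_i\ x_j$ is true exactly when zero or more moves lead from $(x_i,x_j)$
to a pair in $Z$. A move never increases the sum of the two indices. If $i<m$ and $j>0$, there is
a \emph{unit} move from $(x_i,x_j)$ to $(x_{i+1},x_{j-1})$.

(1) The only leader in $U_m$ is $x_m$. If a pair with first component $x_m$ is reachable, then
$i+j\geq m$. Conversely, if $i+j\geq m$, then $m-i$ unit moves reach such a pair.

(2) Every pair reachable from $(x_0,x_m)$ has index sum at most $m$, so by (1) it satisfies
$\pr{full}$ only if it is some $\ptr{l}$. Every $\ptr{l}$ is reachable by unit moves and
satisfies $\pr{full}$.

(3) By (1), the body says that $i+(m-j)\geq m$ and $j+(m-i)\geq m$.

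(4) The body says that for some $l$ and some $a\in C_l$ we have $x_i\in U_l$, $l+(m-i)\geq m$ and
$Z\ a$. The first two conditions mean $i\geq l$ and $l\geq i$.
\end{proof}

We can now run $\PP$ on $A/C$. For a predicate type $\pi$, let $\pi^*$ be obtained by replacing
every argument of type $\iota$, at every depth, by two such arguments. This preserves the order.
For each input predicate $\pr{r}$ of arity $n$, add the clause
\[
\begin{array}{l}
\pr{r}^*\ \K\ \pr{X}_1\ \pr{Y}_1\cdots\pr{X}_n\ \pr{Y}_n\ \leftarrow\\
\qquad\pr{member}\ \K\ \pr{X}_1\ \pr{Y}_1\ (\lambda\pr{W}_1.\ \cdots\
\pr{member}\ \K\ \pr{X}_n\ \pr{Y}_n\ (\lambda\pr{W}_n.\ \pr{r}\ \pr{W}_1\cdots\pr{W}_n)\cdots).
\end{array}
\]
Translate each term or atom $\pr{E}$ of $\PP$ into $\pr{E}^*$ as follows.
\begin{itemize}
\item An individual variable $\pr{X}$ becomes a sequence $\pr{X}^*$ of two new individual variables.
\item A predicate variable $\pr{V}$ of type $\pi$ becomes a new variable $\pr{V}^*$ of type $\pi^*$.
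\item A predicate constant $\pr{p}$ of type $\pi$, input or defined, becomes the term
$(\pr{p}^*\ \K)$ of type $\pi^*$.
\item Applications are translated componentwise, and $\pr{X\approx Y}$ becomes
$\pr{same}\ \K\ \pr{X}^*\ \pr{Y}^*$.
\end{itemize}
For each clause $\pr{p}\ \pr{V}_1\cdots\pr{V}_n\leftarrow\pr{E}_1,\ldots,\pr{E}_l$ of $\PP$, with
local variables $\pr{Y}_1,\ldots,\pr{Y}_e$, add the clause
\[
\pr{p}^*\ \K\ \pr{V}_1^*\cdots\pr{V}_n^*\ \leftarrow\
\pr{some}\ \K\ (\lambda\pr{Y}_1^*.\ \cdots\ \pr{some}\ \K\
(\lambda\pr{Y}_e^*.\ \pr{E}_1^*\wedge\cdots\wedge\pr{E}_l^*)\cdots).
\]

\begin{lemma}\label{lem:run}
For every layout $C$, $\pr{accept}^*\ \code{C}$ is true in the least model if and only if $\PP$
accepts $A/C$.
\end{lemma}

\begin{proof}
Define a relation $\sim$ between values over $A/C$ and values over $A$. An individual $i$ is
related to the pair $\ptr{i}$ only. Truth values are related if they are equal. Functions are
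related if they map related arguments to related results. By Lemma~\ref{lem:pairs}(4),
$\pr{r}^{A/C}\sim\pr{r}^*\ \code{C}$ for every input predicate $\pr{r}$.

Let $I_t$ be the stages of $\PP$ over $A/C$. Let $J_t$ be the stages of the translated clauses
over $A$, with the auxiliary predicates and the predicates $\pr{r}^*$ held at their final values.
We show by induction that $I_t(\pr{p})\sim J_t(\pr{p}^*)\ \code{C}$ for every defined $\pr{p}$.
For $t=0$ both sides are everywhere false.

Assume the claim for $t$, and give $\K$ the value $\code{C}$. In related states, each term
$\pr{E}$ under $I_t$ and its translation $\pr{E}^*$ under $J_t$ have related values, by
structural induction. The same holds for equality atoms, by Lemma~\ref{lem:pairs}(3). By
Lemma~\ref{lem:pairs}(2), the calls to $\pr{some}$ range over exactly the pairs that represent
values of the local variables. So on related arguments, a clause of $\PP$ applies if and only if
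its translation does. This is the claim for $t+1$. The lemma is the case $\pr{p}=\pr{accept}$.
\end{proof}

\subsection{Simulating Equality with Recursion}\label{sec:build}

It remains to construct codes. We use three abbreviations, each for a sequence of six terms, with
bound variables renamed where necessary:
\[
\begin{array}{lcl}
\mathit{init}(\pr{Y}) &=& \pr{Y\ \ Y\ \ (\lambda X.\top)\ \ (\lambda Z\,X.\bot)\ \ (\lambda Z\,X.\bot)\ \ (\lambda Z\,X.\ Z\ Y\ Y)}\\[1ex]
\mathit{join}(\K,\pr{Y}) &=& \pr{F\ \ L\ \ G\ \ Up\ \ Down\ \ (\lambda Z\,X.\ Mem\ Z\ X\vee(G\ X\wedge Z\ L\ Y))}\\[1ex]
\mathit{next}(\K,\pr{H},\pr{Y}) &=& \pr{F\ \ Y\ \ H\ \ (\lambda Z\,X.\ Up\ Z\ X\vee(G\ X\wedge Z\ Y))}\\
 && \qquad\pr{(\lambda Z\,X.\ Down\ Z\ X\vee(H\ X\wedge Z\ L))}\\
 && \qquad\pr{(\lambda Z\,X.\ Mem\ Z\ X\vee(H\ X\wedge Z\ Y\ Y))}
\end{array}
\]
Comparing them with the definition of a code gives the following facts. For (c), note that
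$U_0,\ldots,U_m$ do not depend on the last block $C_m$.
\begin{itemize}
\item[(a)] $\mathit{init}(y)$ is the code of the layout whose only block is $\{y\}$.
\item[(b)] $\mathit{join}(\code{C},x_m)=\code{C}$.
\item[(c)] If $y\in U_{m+1}$, then $\mathit{join}(\code{C},y)$ is the code of $C$ with $y$ added
to its last block.
\item[(d)] If $y\in U_{m+1}$, then $\mathit{next}(\code{C},U_{m+1},y)$ is the code of $C$ followed
by the new block $\{y\}$.
\item[(e)] $\mathit{next}(\code{C},H,y)$ is monotone in $H$.
\end{itemize}

To use (d) we need the set $U_{m+1}=U_m\setminus C_m$, which seems to call for a test of
inequality. In its place we ask whether the construction succeeds after the element has been
added to the last block. Let $\mathsf{H}$ abbreviate the term
\[
\lambda\pr{W}.\ \pr{G\ W}\ \wedge\ \pr{build}\ \mathit{join}(\K,\pr{W}).
\]
The program $\PP'$ consists of the clauses of Subsection~\ref{sec:quotients} and the following
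three:
\[
\begin{array}{lcl}
\pr{accept} &\leftarrow& \pr{build}\ \mathit{init}(\pr{Y}).\\
\pr{build}\ \K &\leftarrow& \pr{accept}^*\ \K.\\
\pr{build}\ \K &\leftarrow& (\mathsf{H}\ \pr{Y}),\ (\pr{build}\ \mathit{next}(\K,\mathsf{H},\pr{Y})).
\end{array}
\]
The value of $\mathsf{H}$ need not be $U_{m+1}$. As the proof shows, it can only be too large when
$\PP$ accepts, and on layouts with singleton blocks it can only be too small when $\PP$ rejects.
By monotonicity, both errors are harmless.

\begin{proof}[Proof of Lemma~\ref{lem:translation}]
The program $\PP'$ is equality-free. Its variables have order at most $\max(k-1,2)$ and its
predicates have order at most $\max(k,3)$. After lambda lifting it is therefore a
$\max(k,3)$-order program, and it is computed from $\PP$ in polynomial time. We show that $\PP$
and $\PP'$ agree on $A$.

\medskip\noindent\emph{Suppose that $\PP$ accepts $A$.}
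We prove that $\pr{build}\ \code{C}$ is true in the least model for every layout $C$, by induction
on the number of uncovered elements.

If there are none, then $A$ has a homomorphism to $A/C$, so $\PP$ accepts $A/C$. By
Lemma~\ref{lem:run}, the first clause for $\pr{build}$ applies.

Otherwise, let $H$ be the value of $\mathsf{H}$ in the least model when $\K$ has the value
$\code{C}$. Each $u\in U_{m+1}$ lies in $U_m$. By (c) and the induction hypothesis, $\pr{build}$
is true of $\mathit{join}(\code{C},u)$. Hence $U_{m+1}\subseteq H$. Choose $y\in U_{m+1}$. By (d)
and the induction hypothesis, $\pr{build}$ is true of $\mathit{next}(\code{C},U_{m+1},y)$. By (e)
and the monotonicity of $\pr{build}$, it is true of $\mathit{next}(\code{C},H,y)$. Since $y\in H$,
the second clause for $\pr{build}$ applies.

This completes the induction. As $A$ is nonempty, (a) shows that $\PP'$ accepts $A$.

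\medskip\noindent\emph{Suppose that $\PP$ does not accept $A$.}
Hold the predicates of Subsection~\ref{sec:quotients} at their final values, and let $\beta_t$ be
the stages of $\pr{build}$. We prove by induction on $t$ that $\beta_t\ \code{C}$ is false for
every layout $C$ whose blocks are singletons. This is clear for $t=0$. Assume it for $t$, and let
$C$ be such a layout.

There is a homomorphism from $A/C$ to $A$, so $\PP$ does not accept $A/C$. By
Lemma~\ref{lem:run}, the first clause for $\pr{build}$ does not apply. In the second clause, the
value of $\mathsf{H}$ at stage $t$ is
\[
H=\{u\in U_m\mid \beta_t\ \mathit{join}(\code{C},u)\text{ is true}\}.
\]
By (b) and the induction hypothesis, $x_m\notin H$. Since $C_m=\{x_m\}$, it follows that
$H\subseteq U_{m+1}$. Let $y\in H$. By (d), $\mathit{next}(\code{C},U_{m+1},y)$ is the code of a
layout with singleton blocks, so $\beta_t$ is false of it. By (e) and the monotonicity of
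$\beta_t$, it is also false of $\mathit{next}(\code{C},H,y)$. So the second clause does not apply
either, and $\beta_{t+1}\ \code{C}$ is false.

This completes the induction. By (a), $\PP'$ does not accept $A$.
\end{proof}

\section{Future Work}\label{sec:future}

Equality-free second-order Datalog is the one level of the hierarchy that Theorem~\ref{thm:main}
does not identify with its counterpart with equality. It would be interesting to characterize the
queries that it defines. In particular, we do not know whether it is separated from second-order
Datalog by a query in $\mathsf{PTIME}$.

The predicate $\pr{build}$ occurs inside its own arguments. Our translation therefore preserves
neither stratification nor linearity in the sense of~\cite{CKNR25,CKR26}. We leave open whether
equality can be removed within the negation-free parts of those fragments, at any order above the
first.

\appendix

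\section{Equality in First-Order Datalog}\label{app:first}

For completeness we prove the folklore case $k=1$ of Theorem~\ref{thm:main}.

Let $\PP$ be a first-order program. For each defined predicate $\pr{p}$ of arity $n$ and each
equivalence relation $\theta$ on $\{1,\ldots,n\}$, introduce a predicate $\pr{p}_\theta$ of the
same type. Consider a clause of $\PP$ together with an equivalence relation $\eta$ on its
variables that relates the two sides of each equality in the body. Choose a representative of each
$\eta$-class, taking a parameter if the class contains one. Form a new clause as follows:
\begin{itemize}
\item Give each occurrence of a defined predicate, in the head or the body, the subscript that
$\eta$ induces on its argument positions.
\item Delete the equalities.
\item In the body only, replace each variable by its representative.
\end{itemize}
Let $\PP'$ consist of all these clauses. It is first-order and equality-free. Two claims follow by
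induction on stages.

First, if $\PP$ derives $\pr{p}\ \bar a$, then $\PP'$ derives $\pr{p}_\theta\ \bar a$ for
$\theta=\{(i,j)\mid a_i=a_j\}$. Indeed, given the clause and the state used by $\PP$, let $\eta$
relate the variables that have equal values, and use the same state.

Second, if $\PP'$ derives $\pr{p}_\theta\ \bar a$, and $a_i=a_j$ for all $(i,j)\in\theta$, then
$\PP$ derives $\pr{p}\ \bar a$. Indeed, give each variable of the original clause the value of its
representative. The parameters keep the values $\bar a$, and the equalities in the body hold. The
arguments of every defined atom in the body satisfy the equalities in its subscript, so the
induction hypothesis applies to it.

The predicate $\pr{accept}$ has only one subscripted version. Taking it as the distinguished
predicate of $\PP'$, the two claims show that $\PP$ and $\PP'$ are equivalent. \qed

\section{Proof of Lemma~\ref{lem:clique}}\label{app:clique}

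We work in the infinite structure $B_\omega$, with universe $\Omega=B\cup\mathbb{N}$, and write
$I_t$ for the stages of $\PP$ over it. The inclusion of $B_M$ in $B_\omega$ is a homomorphism, so
$I_t(\pr{accept})$ is true for some $t$. We first show that $\tau$ stages suffice, and then that
each stage needs at most $2w$ further vertices.

Since $\PP$ is second-order, every term of type $\iota$ is a variable, and every term of type
$\iota^r\to o$, with $r\geq0$, has one of two forms:
\begin{itemize}
\item[(T1)] a predicate variable or an input predicate, applied to zero or more individual
variables;
\item[(T2)] $\pr{q}\ \pr{E}_1\cdots\pr{E}_j$, where $\pr{q}$ is defined and each $\pr{E}_i$ is an
individual variable or a term of order~1.
\end{itemize}

\paragraph{Open relations.}
Let $S$ be a finite set of vertices. An \emph{$S$-map} is a surjection $g:\Omega\to\Omega$ that
fixes $B\cup S$ pointwise and maps vertices to vertices. A relation $R$ on $\Omega$ is
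\emph{$S$-open} if
\[
g(\bar c)\in R\ \Longrightarrow\ \bar c\in R\qquad\text{for all $S$-maps $g$ and all tuples $\bar c$.}
\]
An individual is $S$-open if it lies in $B\cup S$. A tuple of arguments, or a state on the
variables of a clause, is $S$-open if all its values are. It is \emph{open} if it is $S$-open for
some finite $S$.

Being $S$-open is preserved when $S$ grows, so adding individuals to an open tuple or state keeps
it open. An $S$-open relation is invariant under every permutation of the vertices that fixes $S$
pointwise, because the permutation and its inverse, extended by the identity on $B$, are $S$-maps.
Notice that the identity relation is not open.

\medskip\noindent\textbf{Claim 1.}
\emph{In an $S$-open state, every term of order 1 has an $S$-open value under every $I_t$.}

\medskip
Let $g$ be an $S$-map and let $\ZZ=\{(g(c),c)\mid c\in\Omega\}$. We check that $\ZZ$ is a
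simulation from $B_\omega$ to itself. Every element is related to some element, since $g$ is
surjective. If $g(\bar c)$ is a fact of $B$, then $\bar c=g(\bar c)$. If $g(c_1)$ and $g(c_2)$ are
distinct vertices, then so are $c_1$ and $c_2$.

The elements of $B\cup S$ are related to themselves. A relation $R$ is related to itself exactly
when $g(\bar c)\in R$ implies $\bar c\in R$. So the state is related to itself. As $\PP$ is
equality-free, Lemma~\ref{lem:logical} shows that the value of the term is related to itself.
This proves Claim~1.

\paragraph{Profiles.}
Let $\bar d$ be an $S$-open tuple of arguments for a defined predicate $\pr{p}$, and let
$a_1,\ldots,a_j$ be its individual components. Choose distinct vertices $f_1,\ldots,f_w$ outside
$S$. Form the list that consists of the elements of $B$ in a fixed order, then $a_1,\ldots,a_j$,
then $f_1,\ldots,f_w$. The \emph{profile} of $\bar d$ records:
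\begin{itemize}
\item for each $a_i$, the first position at which it occurs in the list;
\item for each relation $R$ in $\bar d$, the tuples of positions whose entries form a tuple of $R$.
\end{itemize}
By invariance under permutations, the profile does not depend on the choice of the $f_i$. It does
not depend on $S$ either, since for two choices of $S$ the $f_i$ can be taken outside both. There
are at most $b+w$ possible positions for each $a_i$, and the list has length at most $b+2w$. Hence
there are at most $\tau$ pairs of a defined predicate and a profile for it.

\medskip\noindent\textbf{Claim 2.}
\emph{If open tuples $\bar d$ and $\bar d'$ for $\pr{p}$ have the same profile, then
$I_t(\pr{p})\ \bar d=I_t(\pr{p})\ \bar d'$ for every $t$.}

\medskip
Choose $S$ such that both tuples are $S$-open, and let $a_i$ and $a'_i$ be their individual
components. Choose an injection $h:\mathbb{N}\to\mathbb{N}\setminus S$, and put
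\[
\ZZ=\{(c,c)\mid c\in B\}\ \cup\ \{(a_i,a'_i)\mid 1\leq i\leq j\}\ \cup\ \{(v,h(v))\mid v\in\mathbb{N}\}.
\]
Since the profiles agree, $a_i=a'_i$ whenever either lies in $B$, and $a_i=a_l$ if and only if
$a'_i=a'_l$. Also, no $a'_i$ lies in the range of $h$. So $\ZZ$ relates each element of $B$ only to
itself, relates vertices only to vertices, and never relates two distinct elements to the same
element. Hence it is a simulation.

Let $R$ and $R'$ be corresponding relations in $\bar d$ and $\bar d'$. We show that they are
related. Suppose that $\bar c\in R$ and that $\bar c$ is related to $\bar c'$. Obtain $\bar c''$
from $\bar c'$ by simultaneously replacing each $a'_i$ by $a_i$. Let $g$ be $h^{-1}$ on the range
of $h$ and the identity elsewhere. Then $g$ is an $S$-map and $g(\bar c'')=\bar c$, so
$\bar c''\in R$. Every entry of $\bar c''$ lies in $B$, or is some $a_i$, or is one of at most $w$
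vertices outside $S$. Include these vertices among the $f_i$ when computing both profiles. Then
$\bar c''$ and $\bar c'$ are given by the same tuple of positions in the two lists, so
$\bar c'\in R'$.

Thus $\bar d$ is related to $\bar d'$, and Lemma~\ref{lem:logical} gives
$I_t(\pr{p})\ \bar d\sqsubseteq I_t(\pr{p})\ \bar d'$. Claim~2 follows by symmetry.

\paragraph{Bounding the number of stages.}
Say that two interpretations \emph{agree} if they give each defined predicate the same value on
every open tuple. Let $\Theta_t$ be the set of pairs $(\pr{p},\text{profile of }\bar d)$ such that
$\bar d$ is open and $I_t(\pr{p})\ \bar d$ is true. These sets form an increasing chain and have
at most $\tau$ elements, so $\Theta_t=\Theta_{t+1}$ for some $t\leq\tau$. By Claim~2, $I_t$ and
$I_{t+1}$ agree.

Whenever $I_t$ and $I_{t+1}$ agree, so do $I_{t+1}$ and $I_{t+2}$. To prove this, it suffices to
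show that in an open state every term of type $\iota^r\to o$, with $r\geq0$, has the same value
under $I_t$ and $I_{t+1}$. We use structural induction. Case (T1) is immediate. In case (T2), the
$\pr{E}_i$ have the same values under both interpretations, and these values are open by Claim~1.
Appending any $r$ individuals gives an open tuple, on which $I_t(\pr{q})$ and $I_{t+1}(\pr{q})$
coincide.

Thus all stages from $\tau$ on agree. The empty tuple is open, so $I_\tau(\pr{accept})$ is true.

\paragraph{Bounding the number of vertices.}
Let $N=2w\tau$, let $\Omega_N$ be the universe of $B_N$, and let $I'_t$ be the stages over $B_N$.
For individuals, write $d\lhd d'$ if $d=d'\in\Omega_N$. For $r$-ary relations $d$ on $\Omega$ and
$d'$ on $\Omega_N$, write $d\lhd d'$ if $d\cap\Omega_N^r\subseteq d'$. Extend $\lhd$ to tuples
componentwise.

\medskip\noindent\textbf{Claim 3.}
\emph{Let $S\subseteq\{0,\ldots,N-1\}$ satisfy $|S|+2wt\leq N$. If $\bar d$ is $S$-open,
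$\bar d\lhd\bar d'$, and $I_t(\pr{p})\ \bar d$ is true, then $I'_t(\pr{p})\ \bar d'$ is true.}

\medskip
The case $t=0$ is vacuous. Assume the claim for $t$, and suppose that its hypotheses hold for
$t+1$. Some clause for $\pr{p}$ has a true body under $I_t$, with parameters $\bar d$ and suitable
values of its at most $w$ local variables. Since $|S|+w\leq N$, some permutation of the vertices
fixes $S$ pointwise and moves these values into $\Omega_N$. This permutation is an automorphism of
$B_\omega$ and leaves $\bar d$ unchanged. By Lemma~\ref{lem:logical}, the body remains true.

We therefore have a state $s$ that makes the body true under $I_t$ and is $S'$-open, where
$S\subseteq S'\subseteq\{0,\ldots,N-1\}$ and $|S'|\leq|S|+w$. Let $s'$ be the state over $B_N$
with parameters $\bar d'$ and the same values of the local variables. We show by structural
induction that the following holds for every term $\pr{E}$ of type $\iota^r\to o$, $r\geq0$, in
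the body and every $\bar c\in\Omega_N^r$:
\begin{quote}
if $\pr{E}$ is true of $\bar c$ under $I_t$ and $s$, then it is true of $\bar c$ under $I'_t$ and $s'$.
\end{quote}
In case (T1) this holds because $\bar d\lhd\bar d'$ and $B_N$ is an induced substructure of
$B_\omega$. In case (T2), let $\bar e$ and $\bar e'$ be the values of $\pr{E}_1,\ldots,\pr{E}_j$
on the two sides. The structural induction hypothesis gives $\bar e\lhd\bar e'$. By Claim~1, the
tuple $(\bar e,\bar c)$ is $S''$-open, where $S''$ consists of $S'$ and the vertices in $\bar c$.
We have $|S''|+2wt\leq|S|+2w(t+1)\leq N$. So Claim~3 for $t$ applies to $\pr{q}$, with the tuples
$(\bar e,\bar c)$ and $(\bar e',\bar c)$, and gives the required implication.

Taking $r=0$, every atom of the body is true under $I'_t$ and $s'$. Hence
$I'_{t+1}(\pr{p})\ \bar d'$ is true, which proves Claim~3.

Finally, apply Claim~3 with $t=\tau$, $S=\emptyset$ and $\pr{p}=\pr{accept}$. It shows that $\PP$
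accepts $B_{2w\tau}$. \qed

\end{document}
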